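**MINIMAX SEARCH FOR THE MAXIMUM OF A UNIMODAL POLYNOMIAL: WHEN THE FIBONACCI TECHNIQUE CAN BE BEATEN**

Claude

*Autonomous unpublished manuscript*

Locating the peak of a function from a few costly measurements is a basic problem of sequential design. For unimodal functions of one variable, Kiefer [1] showed that the minimax procedure is governed by the Fibonacci numbers. Oliver and Wilde [2] adapted it to measurements that must be kept a distance $\delta$ apart, and Avriel and Wilde [3] proved this symmetric version optimal. The theory has since been carried to simultaneous measurements [4], delayed results [5], and concave functions [6]. In all this work, as in Sikorski's theorem on bisection [7], the unknown function ranges over a class of infinite dimension. Faster methods are known for the roots of polynomials [8,9], but they work from the coefficients. The present paper shows that the bound of [3] survives, up to an arbitrarily small additive error, for polynomials whose degree is exponential in the number of measurements. For subexponential degree, at least five times the number of exact measurements, it finds the optimal rate with its leading constant. I know of no earlier determination of this rate.

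A function $y$ is unimodal on $[0,D]$ if it increases strictly up to a point $x^*$ and decreases strictly after it. Fix $0<\delta\le 1/2$. A *plan* measures $y$ at no more than $n$ points of $[0,D]$, any two at least $\delta$ apart. Each point is chosen deterministically from the values already seen, and the plan ends by naming a closed interval of length at most 1 that contains $x^*$. The values are taken to be exact, so that $\delta$ enters only as a spacing rule. According to [3], the symmetric Fibonacci plan succeeds for all unimodal functions on an interval of length

$$(1)\qquad D_n^F=F_{n+1}-F_{n-1}\delta\qquad(F_0=0,\ F_1=1,\ F_{k+2}=F_{k+1}+F_k),$$

and no plan does so on a longer interval.

Let $D_n(d)$ be the supremum of the lengths $D$ for which some plan succeeds for all unimodal polynomials of degree at most $d$. Thus $D_n(d)$ is nonincreasing in $d$ and at least $D_n^F$. It is infinite for $d<n$, by interpolation. For $d\ge2$ put

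$$(2)\qquad Q=\frac{n}{\log d},\qquad \Lambda=\log Q .$$

We shall prove two things, with an absolute constant $C$. First, $D_n(d)\le D_n^F+\varepsilon$ whenever $0<\varepsilon\le\delta$ and $d\ge C^n\varepsilon^{-3}$. This strengthens the optimality bound of [3], which is the limiting case $d\to\infty$. Second,

$$(3)\qquad \log D_n(d)=\tfrac12 n\Lambda+O(n\log\Lambda)\qquad(d\ge5n,\ Q\ge C).$$

For instance, on polynomials of degree $n^2$ the best length is $n^{(1/2+o(1))n}$, whereas (1) grows only exponentially. Logarithms are natural unless a base is shown, and all implied constants are absolute.

We begin with the plan that attains (3). Seen from most distances, the derivative of a polynomial looks like a power of $x-x^*$. Once that power has been calibrated, a single difference of two values locates $x^*$ much more closely than a comparison can.

In Lemmas 1 and 2, $Q$ is assumed larger than a suitable absolute constant. Put

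$$(4)\qquad K=\lfloor Q/\Lambda^{11}\rfloor,\quad B=\lceil\Lambda^2\rceil,\quad H=2K^{B+1},\quad \eta=\Lambda^4/Q,\quad \gamma=\Lambda^7/Q,$$

so that $\log H=O(\Lambda^3)$. Write $\Delta(p,\rho)=y(p+\rho)-y(p+2\rho)$. For real $N\ge1$ and $0\le u\le1$, let

$$\varphi_N(u)=\log\int_{1+u}^{2+u}\tau^N d\tau-\log\int_1^2\tau^N d\tau .$$

Differentiation gives

$$(5)\qquad \varphi_N(0)=0,\qquad N/3\le\varphi_N'(u)\le N,\qquad |\partial\varphi_N(u)/\partial N|\le\log3 .$$

Let $y$ be a unimodal polynomial of degree at most $d$ with $0<x^*<D$. Write the complex zeros of $y'$, with multiplicity, as $x^*+\zeta$, and put

$$\nu(\rho)=\sum_\zeta\frac{\rho}{\rho+|\zeta|}.$$

This function is nondecreasing, and $1\le\nu\le d$ because $y'(x^*)=0$. Call a length $\ell$ *regular* if $\nu(\ell)\le(1+\eta)\nu(\ell/H)$.

**Lemma 1:** If $\ell$ is regular, there are an integer $N\ge1$ and a real number $a$ such that

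$$(6)\qquad \log\Delta(p,\rho)=a+(N+1)\log\rho+\varphi_N(u)+O(\gamma N),\qquad u=\frac{p-x^*}{\rho},$$

whenever $0\le u\le1$, $\rho\ge2\ell/H$, $(2+u)\rho\le\ell/2$ and $p+2\rho\le D$.

**Proof:** Put $\ell'=\ell/H$. Call $\zeta$ inner if $|\zeta|<\ell'$, outer if $|\zeta|>\ell$, and middle otherwise. Give these zeros the weights $|\zeta|/\ell'$, $\ell/|\zeta|$ and $1$ respectively, and let $S$ be the total weight. The contribution of $\zeta$ to $\nu(\ell)-\nu(\ell')$ is

$$\frac{\ell-\ell'}{\ell}\cdot\frac{\ell}{\ell+|\zeta|}\cdot\frac{|\zeta|}{\ell'+|\zeta|},$$

which is at least one eighth of its weight. Hence $S\le8\eta\nu(\ell')$.

Let there be $N\ge1$ inner zeros and $k$ middle zeros. Since $\nu(\ell')\le N+S$ and $\eta\le1/16$, we obtain $k\le S\le16\eta N$.

For $2\ell'\le t\le\ell/2$, the weight of an inner zero bounds $\bigl|\log|1-\zeta/t|\bigr|$, and that of an outer zero bounds $\bigl|\log|1-t/\zeta|\bigr|$. Consequently, for a constant $a_0>0$,

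$$e^{-S}\le\frac{|y'(x^*+t)|}{a_0t^NV(t)}\le e^S,\qquad V(t)=\prod_{\text{middle}}\frac{|t-\zeta|}{\ell}\le2^k .$$

Now $\Delta(p,\rho)$ is the integral of $|y'(x^*+t)|$ over $I=[(1+u)\rho,(2+u)\rho]$. If $k=0$, then $V=1$ and (6) follows.

If $k\ge1$, let $I'$ be the last portion of $I$, of length $\eta\rho$. On $I'$ the function $t^N$ is at least $e^{-\eta N}$ times its maximum on $I$. The mean of $\log|t-\zeta|$ over a real interval of length $h$ is at least $\log(h/2e)$. So by Jensen's inequality the mean of $V$ over $I'$ is at least $(\eta/eH)^k$. Therefore

$$e^{-\eta N}\left(\frac{\eta^2}{eH}\right)^k\le\frac{\int_It^NV\,dt}{\int_It^N\,dt}\le2^k .$$

The total error in the logarithm is $O(\eta N\log(H/\eta))=O(\gamma N)$, which proves (6). ∎

The plan uses the following elementary step, called *halving*. Measuring two consecutive integers at the middle of an interval with integer ends reduces its length from $L$ to at most $L/2+1$. Thus $O(1+\log(L/L'))$ measurements reduce it to any integer length $L'$ with $3\le L'\le L$. A point already measured is never measured again; its value is reused.

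Take $D=K^3H^w$, with the integer $w$ to be chosen. First measure at $0,1,D-1,D$. If $y(0)\ge y(1)$ or $y(D)\ge y(D-1)$, the search is over. Otherwise $0<x^*<D$, and we carry out $w$ rounds. A round starts from an interval $J$ with integer ends and length $\ell$ that contains $x^*$, and produces such an interval of length $\ell/H$. It has three parts.

*Calibration.* Put $\rho_i=\ell/K^{i+2}$ and $R=\lfloor\ell/10\rfloor$. By halving, find $J_0=[p_0-\rho_0,p_0]\subset J$ containing $x^*$. One side of $J_0$ in $J$ has length at least $4R$. Reflecting if necessary, let it be the right side. Measure $\Delta(p_0,R)$ and $\Delta(p_0,2R)$, and set

$$\hat N=\max\Bigl\{1,\ \log_2\frac{\Delta(p_0,2R)}{\Delta(p_0,R)}-1\Bigr\}.$$

*Prediction.* For $i=0,\dots,B-1$, given $J_i=[p_i-\rho_i,p_i]$, measure $\Delta(p_i,\rho_i)$. Choose $\hat u\in[0,1]$ so that $\varphi_{\hat N}(\hat u)$ is as near as possible to

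$$L_i=\log\frac{\Delta(p_i,\rho_i)}{\Delta(p_0,R)}-(\hat N+1)\log\frac{\rho_i}{R}.$$

If $\Delta(p_i,\rho_i)\le0$, take $\hat u=0$. Let $J_{i+1}\subset J_i$ have integer ends and length $\rho_{i+1}$, and let it contain every point of $J_i$ within $\rho_{i+1}/4$ of $p_i-\hat u\rho_i$.

*Verification.* Write $J_B=[b_1,b_2]$. Test whether $y(b_1-1)<y(b_1)$ and $y(b_2+1)<y(b_2)$, omitting a test that would leave $[0,D]$. If the tests succeed, then $x^*\in[b_1-1,b_2+1]\cap[0,D]$. This interval has length at most $\rho_B+2\le\ell/H$, and we enlarge it to length $\ell/H$. If a test fails, reduce $J$ to length $\ell/H$ by halving.

After the last round, reduce the interval to length 3 by halving, and measure all the multiples of $1/2$ in it. The best of these is within $1/2$ of $x^*$.

**Lemma 2:** If $d\ge2$ and $Q$ is sufficiently large, then

$$(7)\qquad \log D_n(d)\ge\tfrac12n(\Lambda-11\log\Lambda)-O(n).$$

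**Proof:** All measured points are multiples of $1/2$, so the spacing rule is respected. The interval delivered by each round is certified by comparisons, so the final answer is correct. It remains to count measurements.

Suppose that $\ell$ is regular. In the calibration, $u\le\rho_0/R=O(\gamma)$. By (5) and (6),

$$\log\Delta(p_0,R)=a+(N+1)\log R+O(\gamma N),$$

and likewise with $2R$ in place of $R$. Hence $\hat N=N+O(\gamma N)$.

Assume inductively that $x^*\in J_i$, where $i<B$, and put $u=(p_i-x^*)/\rho_i$. Since $\rho_i\ge2\ell/H$, Lemma 1 applies. Together with (5) and $|\log(\rho_i/R)|\le\log H$, it gives

$$L_i=\varphi_{\hat N}(u)+O(\gamma N\log H).$$

The same estimate then holds with $\varphi_{\hat N}(\hat u)$ in place of $L_i$. As $\varphi'_{\hat N}\ge N/6$, we conclude that

$$|\hat u-u|=O(\Lambda^{10}/Q)\le\frac1{4K}.$$

Thus $x^*\in J_{i+1}$. In the end $x^*\in J_B$, and the verification succeeds. A round with regular $\ell$ therefore costs $2B+O(\Lambda)$ measurements. Any round costs $O(\Lambda^3)$.

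Across each irregular round, $\nu$ falls by a factor greater than $1+\eta$. Since $1\le\nu\le d$, there are at most $2(\log d)/\eta=2n/\Lambda^4$ such rounds. Using $\Lambda=O(\log n)$, we find that the whole plan costs at most

$$2Bw\bigl(1+O(1/\Lambda)\bigr)+O(n/\Lambda)$$

measurements. This is at most $n$ if $w=\lfloor(1-C_0/\Lambda)n/(2B)\rfloor$ with a suitable absolute $C_0$. Then $\log D\ge wB\log K\ge\frac12n\log K-O(n)$, which gives (7). ∎

To show that no plan does substantially better, we give $y'$ a zero of high multiplicity at the peak. By giving up part of that multiplicity, we can move the peak without changing any value already reported. One measurement is even allowed to lie arbitrarily near the peak. This exception is the source of the factor $1/2$ in (3).

Let $\mathcal J$ be a family of $m\ge0$ nondegenerate compact real intervals, with disjoint interiors and at most $m+2$ endpoints in all. A *node polynomial* of $\mathcal J$ is a nonzero constant multiple of $\prod_{J\in\mathcal J}(x-\tau_J)$, where $\tau_J\in J$. Let $c$ be real, let $r,\mu>0$, and let $N$ be odd and positive. We call $(y,c,r,N,\mu,\mathcal J)$ a *position* if the following hold for every node polynomial $\Omega$.

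(P1) $y'(x)=-(x-c)^Nq(x)$, where $q$ is a polynomial of degree at most $m$, positive on the real line.

(P2) On the complex disc $|z-c|\le r$, neither $q$ nor $\Omega$ vanishes, and $|q'/q|\le\mu/r$ and $|\Omega'/\Omega|\le\mu/r$.

(P3) $|\Omega(x)/\Omega(c)|\le2^\mu q(x)/q(c)$ for all real $x$.

In a position, $y$ is unimodal with peak $c$ and has degree at most $N+m+1$. A position remains one if $r$ is decreased. Put $\kappa=10^{-10}$.

**Lemma 3:** Let a position with $m$ intervals be given. Let $X$ be a set of at most $m+5$ real points that contains the endpoints of $\mathcal J$ and has at most one point in $(c-r,c+r)$. Let $M$ be even, with $\max(8,\mu/2)\le M\le\kappa N$, and put $\sigma=\kappa rM/N$. Then for every real $c'$ with $|c'-c|\le\sigma$ there is a position

$$(\tilde y,\ c',\ \sigma,\ N-M,\ M,\ \tilde{\mathcal J})$$

with $m+M$ intervals, such that $\tilde y=y$ on $X$ and every point of $X$ outside $(c-r,c+r)$ is an endpoint of $\tilde{\mathcal J}$.

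**Proof:** Put $\theta=1/100$, $\lambda=10^{-6}$ and $A=(10\lambda)^M$. Use the coordinate $t=(x-c')/h$. Here $h=\theta r/2$ if $X$ has a point in $(c-r,c+r)$ farther than $\theta r/2$ from $c'$, and $h=r/2$ otherwise. All points of $X$ then satisfy $|t|\ge1$, except possibly one with $|t|\le\theta$.

Write $x-c=h(t+s)$, so that

$$(8)\qquad |s|\le\sigma/h\le2\cdot10^{-8}M/N .$$

Regard all polynomials as functions of $t$, and normalize node polynomials to equal 1 at $t=0$. Multiplying $y$ by a positive constant, assume also that $q(0)=1$. Then

$$\frac{dy}{dt}=-h^{N+1}t^{N-M}G(t),\qquad G(t)=t^M(1+s/t)^Nq(t).$$

By (P2), the logarithmic derivatives of $q$ and of every node polynomial $\Omega_0$ of $\mathcal J$ are at most $M$ in modulus on the complex disc $|t|\le1$. By (P3) and (8), for real $t$,

$$|\Omega_0(t)|\le4^Me^{2M|s|}q(t)\le5^Mq(t).$$

Enlarge $X$ to exactly $m+M+1$ points. These are to include $-1$, $1$, and one point $t_0\in[-\theta,\theta]$, and all the others are to satisfy $|t|>1$. Consecutive points bound the two inner cells $[-1,t_0]$ and $[t_0,1]$, and $m+M-2$ outer cells. Let $\tilde{\mathcal J}$ consist of the outer cells together with $[-1,-\theta]$ and $[\theta,1]$. Its endpoints are as required.

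Each member of $\mathcal J$ is a union of outer cells. Hence every node polynomial of $\tilde{\mathcal J}$ factors as $\Omega=\Omega_0\Omega_1$, where $\Omega_0$ is a node polynomial of $\mathcal J$ and $\Omega_1$ has $M$ zeros, all of modulus at least $\theta$. It follows that

$$(9)\qquad |\Omega(t)|\le5^M(1+100|t|)^Mq(t)\qquad(t\text{ real}),$$

$$(10)\qquad |\Omega'(t)/\Omega(t)|\le201M\qquad(t\text{ complex},\ |t|\le\theta/2).$$

Given $\xi_-\in[-1,-\theta]$ and $\xi_+\in[\theta,1]$, define a real polynomial $\tilde q$ of degree at most $m+M$ by the conditions

$$\tilde q(0)=A,\qquad \tilde q(\xi_\pm)=G(\xi_\pm),\qquad \int t^{N-M}(\tilde q-G)\,dt=0\ \text{ on each outer cell}.$$

A solution of the homogeneous system has a zero inside each outer cell, and so has $m+M+1$ distinct zeros in all. Thus $\tilde q$ exists, is unique, and depends continuously on $\xi_\pm$.

In the same way, $\tilde q-G$ vanishes at $\xi_\pm$ and at an interior point of each outer cell. Let $\Omega$ be the node polynomial with these zeros. Split the Laurent series of $G/\Omega$ at 0 as $U+V$, where $U$ is the finite sum of the terms of degree at most 0. The rational function $(\tilde q-G)/\Omega+U$ has no poles and is bounded at infinity. It is therefore constant, and its value at 0 is $A$. Hence

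$$(11)\qquad \tilde q=G+(A-U)\Omega\quad(t\ne0),\qquad \tilde q=(A+V)\Omega\quad(|t|<\theta).$$

On the circles $|t|=\lambda$ and $|t|=4\lambda$, (8) and (10) give

$$|G/\Omega|\le(4\lambda)^Me^{0.021M}\le2^{-M}A .$$

Cauchy's inequalities then yield

$$(12)\qquad |U|\le A/2\quad(|t|\ge2\lambda),\qquad |V|\le A/2\quad(|t|\le2\lambda).$$

We next check (P1)–(P3) for $\tilde q$, whatever $\xi_\pm$ may be. Let $\Omega^*$ be any node polynomial of $\tilde{\mathcal J}$.

For real $|t|\ge10^{-3}$, (8) gives $G\ge(0.99|t|)^Mq$, while (9) gives

$$A|\Omega^*|\le(0.055|t|)^Mq\le G/4 .$$

This applies to $\Omega$ as well. By (11) and (12), $\tilde q\ge G/2>0$, and so $|\Omega^*|\le\tilde q/A$.

For real $|t|\le10^{-3}$, both $\Omega$ and $\Omega^*$ lie between $e^{-0.201M}$ and $e^{0.201M}$, by (10). Also $G>0$ when $|t|\ge2\lambda$. Thus (11) and (12) give $\tilde q\ge A\Omega/2>0$, and

$$\Omega^*\le2e^{0.402M}\tilde q/A\le2^M\tilde q/A .$$

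This proves positivity and (P3).

On the complex disc $|t|\le\lambda$ we have $|A+V|\ge A/2$ and $|V'|\le A/(2\lambda)$. Hence $\tilde q$ has no zero there, and $|\tilde q'/\tilde q|\le1/\lambda+201M\le M/\lambda$. With (10) and $\sigma\le\lambda h$, this proves (P2).

It remains to choose $\xi_\pm$ so that $E(t)=t^{N-M}(\tilde q-G)$ also has integral zero on the two inner cells. For real $0<|t|\le\theta$, (9), (11) and (12) give $|\tilde q-G|\le|G|+2A|\Omega|\le|G|+1$. Since $M\le\kappa N$,

$$|E(t)|\le|t+s|^Nq(t)+\theta^{N-M}\le2\cdot50^{-N}.$$

So the integral of $E$ over any subinterval of $[-\theta,\theta]$ is less than $50^{-N}$ in modulus.

On $(\theta,1)$ we have $E=t^{N-M}(A-U)\Omega$. This is positive if $\xi_+=1$ and negative if $\xi_+=\theta$. In either case $|\Omega|\ge4^{-M}$ on $[1/3,1/2]$, because there $|\Omega_0|\ge e^{-M/2}$ and each factor of $\Omega_1$ has modulus at least $1/2$. Therefore

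$$\Bigl|\int_\theta^1E\,dt\Bigr|\ge\tfrac1{12}\,3^{-N}4^{-M}A>50^{-N}.$$

Thus $\int_{t_0}^1E\,dt$ is positive for $\xi_+=1$ and negative for $\xi_+=\theta$, regardless of $\xi_-$. Symmetrically, $\int_{-1}^{t_0}E\,dt$ is negative for $\xi_-=-1$ and positive for $\xi_-=-\theta$, regardless of $\xi_+$.

The Poincaré–Miranda theorem [10] states that two continuous functions on a rectangle have a common zero if the first has opposite constant signs on one pair of opposite sides, and the second has opposite constant signs on the other pair. Hence both integrals vanish for some $\xi_\pm$.

With this choice, define $\tilde y$ by $d\tilde y/dt=-h^{N+1}t^{N-M}\tilde q$ and $\tilde y(t_0)=y(t_0)$. Then $\tilde y$ and $y$ have the same increment on every cell, so they agree on $X$. ∎

**Lemma 4:** If $n$ is sufficiently large and $d\ge5n$, then

$$(13)\qquad D_n(d)\le(2n/\kappa)^{n/2+1}.$$

For every $n\ge1$, if $0<\beta\le\kappa/2$ and $d\ge(20/\beta)e^{2\beta n}$, then

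$$(14)\qquad D_n(d)\le\bigl(2/(\kappa\beta)\bigr)^{n/2+1}.$$

**Proof:** Put $j=\lfloor n/2\rfloor$. Suppose that $N_0<d$ is odd and that $M_0,\dots,M_j$ are even, with

$$N_{i+1}=N_i-M_i,\qquad 8\le M_i\le\kappa N_i,\qquad M_{i+1}\ge M_i/2 .$$

We claim that

$$(15)\qquad D_n(d)\le\prod_{i=0}^j\frac{2N_i}{\kappa M_i}.$$

Take a successful plan on $[0,D]$. The spacing rule will not be used, so we may add redundant measurements until there are exactly $2j+1$. Start from the position with $y=-(x-D/2)^{N_0+1}$, $c=D/2$, $r_0=D/2$, $\mu=M_0$ and $\mathcal J$ empty. After $2i$ measurements we shall have a position with multiplicity $N_i$ and radius $r_i$ such that:

- $y$ has degree at most $N_0+1$ and agrees with all the answers given;
- $[c-r_i,c+r_i]\subset[0,D]$, and no measured point is interior to this interval;
- all but at most two of the measured points are endpoints of $\mathcal J$.

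Answer the next point $x$ with $y(x)$. Let $X$ consist of the endpoints of $\mathcal J$ and all measured points, including $x$. It satisfies the hypotheses of Lemma 3. Put $\sigma_i=\kappa r_iM_i/N_i$ and $r_{i+1}=\sigma_i/2$.

If $i<j$, the answer just given determines the following point $x'$. One of $c-\sigma_i,\ c,\ c+\sigma_i$ is at distance at least $r_{i+1}$ from both $x$ and $x'$. Take it as $c'$, apply Lemma 3 with $M=M_i$, and answer $x'$ with $\tilde y(x')$. With the radius reduced to $r_{i+1}$, the three properties hold again.

If $i=j$, apply Lemma 3 twice, with $c'=c\pm\sigma_j$. The two resulting polynomials agree with all the answers, and their peaks lie in $[0,D]$ and are $2\sigma_j$ apart. Therefore

$$1\ge2\sigma_j=2D\prod_{i=0}^j\frac{\kappa M_i}{2N_i},$$

which proves (15).

For (13), let $N_0$ be the largest odd number below $5n$, and let every $M_i$ equal 8. Then $N_j\ge n-2\ge8/\kappa$ for large $n$, and (15) applies.

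For (14), let $N_0$ be the largest odd number below $d$, and let $M_i$ be the least even number not below $\beta N_i$. As long as $\beta N_i\ge8$, we have $M_i\le\frac54\beta N_i\le\kappa N_i$. This gives $N_{i+1}\ge e^{-4\beta}N_i$ and $M_{i+1}\ge M_i/2$. By induction, $N_i\ge\frac12de^{-2\beta n}\ge10/\beta$ for all $i\le j$. So (15) applies again. ∎

For the exact Fibonacci length we need a quantitative form of piecewise monotone interpolation.

**Lemma 5:** Let $z_0<\dots<z_k$, with $k\ge1$, be points of $[0,D]$ at mutual distances at least $h>0$, and let $u$ be one of them. Prescribe values at these points that increase strictly up to $u$ and decrease strictly after it. Let $g$ be the ratio of the smallest to the largest absolute difference of consecutive values. Then the values are taken by a unimodal polynomial with peak $u$ and degree

$$O\bigl((D/h)^2\log(2D/(gh))\bigr).$$

**Proof:** Scale the values so that the absolute differences $v_1,\dots,v_k$ lie in $[g,1]$. Let $m_i$ be the midpoint of $I_i=[z_{i-1},z_i]$, and put

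$$P_i(x)=\bigl(1-(x-m_i)^2/D^2\bigr)^{2p},\qquad \omega=h^2/(16D^2).$$

The integral of $|u-x|P_i$ over $I_i$ is at least $(h^2/8)(1-\omega)^{2p}$, as one sees from the points within $h/4$ of $m_i$. Its integral over the rest of $[0,D]$ is at most $D^2(1-4\omega)^{2p}$. The ratio of the second integral to the first is thus at most $8(D/h)^2e^{-6\omega p}$. Since $k\le D/h$, this ratio is at most $g/(4k)$ for an integer $p$ of the stated order.

Rescale each $P_i$ so that the first integral equals 1. The matrix with entries $\int_{I_l}|u-x|P_i\,dx$ then differs from the identity by a matrix whose column sums are at most $g/(4k)$. Hence the system

$$\sum_i\alpha_i\int_{I_l}|u-x|P_i\,dx=v_l\qquad(1\le l\le k)$$

has a solution with $\sum_i|\alpha_i-v_i|\le g/2$. In particular every $\alpha_i$ is positive. A suitable antiderivative of $(u-x)\sum_i\alpha_iP_i$ is the required polynomial. ∎

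**Theorem:** There is an absolute constant $C$ such that the following hold for all $n\ge1$ and $0<\delta\le1/2$, for deterministic plans with exact measurements.

(a) If $0<\varepsilon\le\delta$ and $d\ge C^n\varepsilon^{-3}$, then

$$F_{n+1}-F_{n-1}\delta\ \le\ D_n(d)\ \le\ F_{n+1}-F_{n-1}\delta+\varepsilon .$$

(b) If $d\ge5n$ and $Q=n/\log d\ge C$, then

$$\Bigl|\log D_n(d)-\frac n2\log Q\Bigr|\le Cn\log\log Q .$$

**Proof:** We take (b) first. The lower bound is Lemma 2. For the upper bound, note that $n\ge Q$ is large.

If $d\ge n^2$, put $\beta=1/(8Q)$. Then $e^{2\beta n}=d^{1/4}$ and $d^{3/4}\ge160Q$. So (14) applies, and it gives $\log D_n(d)\le\frac12n\Lambda+O(n)$.

If $5n\le d<n^2$, then $Q\ge\sqrt n$, and $\log n=\Lambda+\log\log d=\Lambda+O(\log\Lambda)$. The bound now follows from (13).

In (a), the lower bound is attained by the symmetric Fibonacci plan. By (14) with $\beta=\kappa/2$, there is an absolute $C_1$ such that $D_n(d)\le C_1^n$ whenever $d\ge C_1^n$. It therefore suffices to defeat any plan on an interval with $D_n^F+\varepsilon<D\le C_1^n$. Put

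$$\varepsilon'=\varepsilon/F_{n+1},\qquad T_k=(1+\varepsilon')F_{k+1}-F_{k-1}\delta\quad(k\ge1).$$

These numbers increase. They satisfy $T_2+\delta=2T_1$, $\ T_{k+1}=T_k+T_{k-1}$ for $k\ge2$, and $T_n<D$.

Answer the first point with 0. Thereafter let $z$ be the best point so far. Let $a$ and $b$ be its measured neighbors, with $0$ or $D$ standing in for a missing one. A *high* answer, allowed only in $(a,b)$, is the best value plus 1. A *low* answer is the mean of the values at the two adjacent measured points, or 1 less than the adjacent value if there is only one such point. The answers then form a strictly unimodal sequence of multiples of $2^{-n}$ in $[-n,n-1]$.

When $k$ measurements remain, we maintain one of the conditions

$$\text{(i)}\quad b-a>T_{k+1},\qquad\qquad\text{(ii)}\quad k\ge1\ \text{ and }\ \max(z-a,\,b-z)>T_k .$$

Condition (i) holds after the first measurement. There are three cases for the next point.

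- If it lies outside $(a,b)$, answer low. Then (i) holds for $k-1$.
- If it lies inside and (ii) holds, answer high exactly when it is in the longer part. That part stays within the new $[a,b]$, so again (i) holds for $k-1$.
- Otherwise (i) holds, and the new point and $z$ cut $[a,b]$ into three parts, of lengths $c_1,c_2,c_3$ with $c_2\ge\delta$. We can retain either the first two parts or the last two. If $k=1$, then $(c_1+c_2)+(c_2+c_3)>2T_1$, and one choice gives (i). If $k\ge2$, then either $c_1+c_2>T_k$, which gives (i), or $c_3>T_{k-1}$, which gives (ii).

Whenever the plan stops, therefore, $b-a>1+\varepsilon'$. Put $h=\varepsilon'/6$. Choose $u_1\in\{a+h,a+3h\}$ and $u_2\in\{b-h,b-3h\}$, each at distance at least $h$ from $z$. Then $u_2-u_1>1$.

For each $u_i$ in turn, adjoin that point to the measured points, with the best value plus 1, and apply Lemma 5. Here $h\le\delta$, $h\ge2^{-n}\varepsilon/6$ and $g\ge2^{-n}/(2n)$. We obtain two unimodal polynomials, of degree at most $C^n\varepsilon^{-3}$ for a suitable $C$. They agree with all the answers and have peaks $u_1$ and $u_2$. No interval of length 1 contains both peaks, so the plan fails. ∎

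The theorem locates the degree at which Fibonacci search ceases to have the right order of growth. As $n\to\infty$ with $d\ge5n$, the quantity $D_n(d)^{1/n}$ stays bounded if $(\log d)/n$ stays away from zero, by (14). It tends to infinity if $(\log d)/n\to0$, by (b). Three matters are not settled here: the range $n\le d<5n$, the best base $C$ in (a), and the exact order of the error term in (b). The constants have not been optimized.

**ACKNOWLEDGEMENT**

Several ideas above are borrowed. The comparison argument in part (a) recasts the induction of Kiefer [1] and of Avriel and Wilde [3]. Treating a cluster of zeros as one multiple zero, predicting its location, and falling back on subdivision when a test fails are features of the root finders in [8,9]. Wang, Chen and Xia [11] obtain an error of order $\exp(-n\log n+O(n))$ for roots of monotone concave functions with slopes bounded away from zero and infinity, using values and supergradients. They divide a fixed change of slope among the queries, much as Lemma 4 divides a multiplicity. The lower estimate for $V$ in Lemma 1 is in the spirit of Cartan's lemma. The qualitative form of Lemma 5 is classical; see Young [12].
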